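# A Short Proof of the Expressivity of GNN in Rule Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) that label the query entity, called QL-GNN, are widely used for knowledge graph (KG) reasoning. The main theorem of Qiu et al. (2024) says that the first-order rules they can learn are exactly those of graded modal logic with a constant for the query entity. However, its proof rests on Otto's characterization of graded modal logic, which needs a locality argument and several model-comparison games. We give a direct proof. Specifically, we unravel a KG into a forest, delete surplus copies of isomorphic branches, and describe the finitely many forests that can remain. Each step is a short induction, and no external theorem is used. The proof keeps the query entity unique throughout, applies to any finite number of constants, and gives optimal bounds on the depth and the counting thresholds of the resulting formula.

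## 1 Introduction

A knowledge graph (KG) stores facts as triplets $(u,R,v)$, each linking two entities by a relation. KG reasoning answers a query $(h,R,?)$ by finding the entities that complete it. The answers often follow a logical rule, so it is natural to measure a reasoning model by the rules it can represent.

GNNs such as NBFNet (Zhu et al., 2021) and RED-GNN (Zhang & Yao, 2022) mark $h$, pass messages, and score each candidate by its final representation. Qiu et al. (2024) call this framework QL-GNN. Their Theorem 3.2 identifies the rules it learns with the formulas of graded modal logic (CML) with one constant. Following Barceló et al. (2020), they obtain the hard direction from a theorem of Otto (2019). That theorem carries nearly all of the difficulty. It also concerns graphs without constants, so it does not apply directly when exactly one entity is marked.

In this paper, we prove the theorem from the definitions. A network with $L$ layers sees a forest of height at most $L$, and a formula of quantifier rank $q$ does not notice the removal of one of $q+1$ identical branches. A rule subject to both limits depends only on a forest of bounded size, which CML can describe. The individual devices are known and are credited in Section 5. Our contributions are as follows:

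- We give a self-contained proof of the theorem that uses no games, bisimulations, locality theorem or Weisfeiler–Leman test.
- We treat the constant as the name of exactly one entity. The same proof covers several constants or none.
- We show that modal depth $L$ and counting up to $q$ suffice, and that neither bound can be lowered.

## 2 The framework of QL-GNN

Fix finitely many unary predicates $P_i$, a finite set $\mathcal R$ of relations and a finite set $\mathcal C$ of constants. A KG $G$ is a finite structure over this vocabulary. Each constant $\mathsf c$ names one entity, and the *constant predicate* $P_c(x)$ means $x=\mathsf c$. An entity is *named* if some constant names it. The *color* of an entity is the set of unary and constant predicates it satisfies. We write $\mathcal N_R(v)$ for the set of $u$ such that $(u,R,v)$ is a triplet.

An $L$-layer message passing neural network (MPNN) starts from representations $\mathbf e_v^{(0)}$ determined by the color of $v$. For $j=1,\dots,L$ it computes

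$$
\mathbf e_v^{(j)}=\mathrm{COM}\Big(\mathbf e_v^{(j-1)},\ \mathrm{AGG}\big(\{\!\{\mathrm{MSG}(\mathbf e_u^{(j-1)},R)\mid R\in\mathcal R,\ u\in\mathcal N_R(v)\}\!\}\big)\Big). \tag{1}
$$

The three functions are arbitrary and may depend on $j$. The score of a candidate $t$ is a function of $\mathbf e_t^{(L)}$.

QL-GNN is the case $\mathcal C=\{\mathsf h\}$. The constant $\mathsf h$ names the query entity, whose initial representation differs from all the others.

## 3 Expressivity of QL-GNN

In this section, we first fix the logic. Then we state the theorem and outline its proof. Finally, we compare this proof with the existing one.

### 3.1 Logic of rule structures

A *rule formula* $\varphi(x)$ is a first-order formula with one free variable, possibly containing equality and constants. For QL-GNN it is also written $R(\mathsf h,x)$. Its *quantifier rank* is the nesting depth of its quantifiers, after each $\exists^{\ge N}$ is expanded into $N$ ordinary quantifiers. Two formulas are *equivalent* if they agree at every entity of every KG.

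The formulas of $\mathrm{CML}[G,\mathcal C]$ are built from $\top$, $\bot$ and the unary and constant predicates, using $\neg$, $\wedge$ and

$$
(\Diamond_R^{\ge N}\alpha)(x):=\exists^{\ge N}y\,\big(R(y,x)\wedge\alpha(y)\big),\qquad N\ge1 .
$$

Here $G$ indicates only the vocabulary. We call $N$ a *threshold*, and the nesting depth of these operators the *modal depth*.

**Definition 3.1.** A network *learns* $\varphi(x)$ if one fixed map from scores to truth values returns, for every KG $G$ and entity $t$, the truth value of $\varphi(t)$ in $G$.

### 3.2 Why does QL-GNN learn exactly the rules in CML?

#### 3.2.1 The theorem

**Theorem 3.2 (Logical expressivity of QL-GNN).** *Some QL-GNN learns the rule formula $R(\mathsf h,x)$ if and only if $R(\mathsf h,x)$ is equivalent to a formula in $\mathrm{CML}[G,\mathsf h]$.*

*Moreover, if the network has $L$ layers and the rule has quantifier rank at most $q$, where $q\ge1$, then the CML formula can be chosen with modal depth at most $L$ and thresholds at most $q$.*

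The first sentence is the theorem of Qiu et al. (2024). The complete proof is in Appendix B.

The backward direction evaluates one subformula per coordinate. For the forward direction, take a KG $G$ and a candidate $t$.

1. **Unravel.** Unfold $G$ into a forest rooted at $t$ and $h$, without duplicating $h$. The score of $t$ is unchanged. Since the rule is learned, so is its truth value.
2. **Prune.** Working from the leaves, keep at most $q$ isomorphic branches of each kind at each node. Since the rule has rank at most $q$, its truth value is again unchanged.
3. **Describe.** Finitely many CML formulas, evaluated at $t$ in $G$, determine the pruned forest. Hence the rule is a Boolean combination of them.

#### 3.2.2 Examples

The first example shows why the constant needs care. The rule

$$D(\mathsf h,x):=R_1(\mathsf h,x)\wedge R_2(\mathsf h,x)$$

is equivalent to $\Diamond^{\ge1}_{R_1}P_h\wedge\Diamond^{\ge1}_{R_2}P_h$, so QL-GNN learns it. Qiu et al. reduce their theorem to the case without constants by a translation that turns $D$ into

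$$\exists z\,\big(P_h(z)\wedge R_1(z,x)\wedge R_2(z,x)\big).$$

When $P_h$ is an ordinary predicate, no MPNN learns this formula. An entity with two edges from one marked source receives the same messages as an entity with one edge from each of two marked sources. Thus the translation need not preserve learnability, and the reduction requires a further argument. Our proof avoids the reduction by never duplicating $h$.

The second example is the rule that Qiu et al. use to motivate additional labels:

$$
U(\mathsf h,x):=\exists z_1z_2z_3\,\big(R_1(\mathsf h,z_1)\wedge R_2(z_1,z_2)\wedge R_4(z_2,x)\wedge R_3(z_1,z_3)\wedge R_5(z_3,x)\big).
$$

Step 1 alone shows that QL-GNN cannot learn it, because unraveling splits $z_1$ in two (Appendix A).

### 3.3 Comparison with the existing proof

The existing proof passes from networks to the relational Weisfeiler–Leman test, then to unraveling trees and counting bisimulation, and then applies Theorem 2.2 of Otto (2019). The table includes the work inside that theorem, with lemma numbers from the 2026 revision of Otto's note.

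| Task | Existing proof | This paper |
|---|---|---|
| Pass to trees | Weisfeiler–Leman test and counting bisimulation | Induction on layers (Lemma B.4) |
| Bound the depth | First-order game on disjoint unions (Otto, Lemma 2.3) | Not needed |
| Bound the counting | First-order game on two trees, with a threshold chosen from the number of first-order types (Otto, Lemma 2.4) | Exchange of two branches, with threshold $q$ (Lemma B.5) |
| Produce a formula | Graded bisimulation game and its characteristic formulas (Otto, Lemma 1.6) | Description of the pruned tree (Lemma B.6) |
| Keep $h$ unique | Not addressed | Part of the unraveling |

There are two savings. First, the network supplies its own depth bound. Kuusisto & Lutz (2026) also point this out, although they derive their depth-bounded statement from Otto's theorem. Second, first-order formulas are compared only between a structure and the same structure with one branch removed. A single automorphism handles this comparison, so no strategy or counting of types is needed.

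## 4 Entity labeling with any number of constants

Qiu et al. (2024) also propose EL-GNN, which gives unique initial representations to further entities. Our proof does not depend on the number of constants.

**Corollary 4.1.** *For any fixed constants $\mathsf c_1,\dots,\mathsf c_k$, where $k\ge0$, a rule formula is learned by an MPNN that labels the named entities if and only if it is equivalent to a formula in $\mathrm{CML}[G,\mathsf c_1,\dots,\mathsf c_k]$.*

The case $k=0$ is the base theorem of Qiu et al. (their Theorem C.2). It also gives Theorem 3.2 under the alternative reading in which $P_h$ may hold at any number of entities.

## 5 Related Works

### 5.1 Expressivity of GNN

Barceló et al. (2020) characterized the first-order node classifiers of GNNs by CML, and our backward direction is their construction. Huang et al. (2023) and Qiu et al. (2024) gave versions for KGs. The underlying characterization of CML is due to de Rijke (2000) for arbitrary structures and to Otto (2019) for finite ones. Kuusisto & Lutz (2026) survey this area.

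Wałęga & Cuenca Grau (2026) also work directly with unravelings of bounded height. They prove preservation theorems and obtain finiteness from a well-quasi-order. Hodkinson (2025) characterizes modal logic with constants, but without counting, over finite structures.

### 5.2 Pruning trees and unraveling with constants

Deleting surplus isomorphic branches is a standard device in model checking. Gajarský & Hliněný (2015) prune trees of bounded height from the leaves for monadic second-order logic, and they describe the first-order case as folklore. Lampis & Mitsou (2021) delete one of $q+1$ identical components by a symmetry argument. Lemma B.5 is an instance of this argument.

Unraveling into a forest whose roots are the named entities is familiar from description logics with nominals (see Rudolph & Glimm, 2010). The formulas in Lemma B.6 are a form of the usual characteristic formulas (Otto, 2019). What we add is the combination of these devices into a direct proof. In particular, we cut the tree of each named entity at the height visible from the candidate, which lets CML describe the whole forest from there.

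## 6 Conclusion

The logical expressivity of QL-GNN follows from unraveling, pruning and describing a forest. The number of layers bounds the modal depth of a learned rule, and its quantifier rank bounds the counting. The scope of the proof is discussed in Appendix C.

## Appendix A: Rule analysis

The observations here use the notation of Appendix B and are not needed for the proof.

**The rule $U$ is not learned.** Let $G$ consist of five distinct entities $h,z_1,z_2,z_3,t$ and the five triplets in $U(\mathsf h,t)$. For any $L$, an unnamed entity of $K(F)$ has at most one outgoing triplet, and the entity named $\mathsf h$ has no incoming triplet. No entity can therefore play the role of $z_1$. So $U$ holds at $t$ in $G$ and fails at $r$ in $K(F)$, while the two scores agree by Lemma B.4.

**The threshold $q$ is optimal.** The rule $\Diamond_R^{\ge q}\top$ has quantifier rank $q$. Take two stars with $q-1$ and $q$ identical unnamed leaves pointing to the center, and let $h$ be isolated. By induction on formulas, the centers agree on every CML formula with thresholds below $q$. The rule separates them.

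**The depth $L$ is optimal.** The chain rule $(\Diamond_R^{\ge1})^LP_h$ is learned with $L$ layers by the construction in Lemma B.2. It holds at the end of an $R$-path of length $L$ starting at $h$, and fails there if $\mathsf h$ is moved to an isolated entity. A formula of modal depth below $L$ does not reach the start of the path, so it cannot separate the two cases.

## Appendix B: Proof

### B.1 Base theorem: which formulas can an MPNN with constants learn?

**Theorem B.1.** *Let $\mathcal C$ be any finite set of constants. A rule formula $\varphi(x)$ is learned by an MPNN if and only if it is equivalent to a formula in $\mathrm{CML}[G,\mathcal C]$. If the MPNN has $L$ layers and $\varphi$ has quantifier rank at most $q$, where $q\ge1$, then modal depth $L$ and thresholds up to $q$ suffice.*

### B.2 Proof of Theorem B.1

We begin with the backward direction.

**Lemma B.2.** *Every $\theta\in\mathrm{CML}[G,\mathcal C]$ is learned by an MPNN in which each named entity has a unique initial representation.*

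*Proof.* Use one coordinate for each subformula of $\theta$ and each constant predicate. Initialize the atomic coordinates with their truth values and the others with $0$.

The message $\mathrm{MSG}(\mathbf e,R)$ has the value $\mathbf e_\alpha$ in each coordinate of the form $\Diamond_R^{\ge N}\alpha$, and $0$ elsewhere. Let $\mathbf m$ be the sum of the messages, and let $\sigma(z)=\min(\max(z,0),1)$. Each layer keeps the atomic coordinates and sets

$$
\mathbf e'_{\neg\alpha}=\sigma(1-\mathbf e_\alpha),\qquad
\mathbf e'_{\alpha\wedge\beta}=\sigma(\mathbf e_\alpha+\mathbf e_\beta-1),\qquad
\mathbf e'_{\gamma}=\sigma(\mathbf m_\gamma-N+1)\ \text{ for }\gamma=\Diamond_R^{\ge N}\alpha .
$$

By induction, a subformula whose syntax tree has height $k$ has its correct truth value from layer $k$ on. Take as many layers as the height of $\theta$, and use coordinate $\theta$ as the score. ∎

For the forward direction, fix an $L$-layer MPNN that learns $\varphi$, and let $q\ge1$ bound the quantifier rank of $\varphi$. We need one definition and three lemmas.

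In the trees below, each node carries a color and a set of *tags* $(\mathsf c,R)$. Each edge points from a child to its parent and carries a relation. Isomorphisms preserve all these data. An *$R$-branch* at a node is the subtree rooted at a child joined to that node by an $R$-edge.

**Definition B.3 (Unraveling forest).** Let $G$ be a KG and $t$ an entity.

- **Trees.** For an entity $v$, the tree $T_0(v)$ is a single node with the color of $v$ and no tags. For $k\ge1$, the root of $T_k(v)$ has the color of $v$ and the tag $(\mathsf c,R)$ whenever $R(\mathsf c,v)$ holds. For each $R$ and each *unnamed* $u\in\mathcal N_R(v)$, it has a fresh copy of $T_{k-1}(u)$ as an $R$-branch.

- **Forest.** Put $\ell(v)=L-\operatorname{dist}(v,t)$, where $\operatorname{dist}(v,t)$ is the length of a shortest directed path from $v$ to $t$, or $\infty$ if there is none. The forest $F$ has one tree $T_{\ell(s)}(s)$ for each $s$ in the set $\{t\}\cup\{s\text{ named}:\ell(s)\ge0\}$. Let $r$ be the root of the tree of $t$.

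- **KG of a forest.** The KG $K(F)$ has the nodes, colors and edges of $F$. At most one node has $P_c$ in its color, and that node is a root. The constant $\mathsf c$ names this root, or a new entity of color $\{P_c\}$ if there is none. Finally, each tag $(\mathsf c,R)$ at a node $p$ adds the triplet $(\mathsf c,R,p)$.

**Lemma B.4 (Unravel).** *The representation $\mathbf e_r^{(L)}$ in $K(F)$ equals $\mathbf e_t^{(L)}$ in $G$.*

*Proof.* Note that $\ell(u)\ge\ell(v)-1$ for $u\in\mathcal N_R(v)$. Each node $p$ of $F$ was created as the root of a copy of some $T_k(v)$. We have $k\le\ell(v)$, since this holds at the roots of $F$ and passes to children.

We show by induction on $j$ that $\mathbf e_p^{(j)}=\mathbf e_v^{(j)}$ for every such $p$ with $k\ge j$. For $j=0$, the colors agree. For $1\le j\le k$ and each $R$, the construction gives a bijection from $\mathcal N_R(v)$ to $\mathcal N_R(p)$:

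- An unnamed $u$ corresponds to the root of its $R$-branch $T_{k-1}(u)$ at $p$.
- A named $u$ corresponds, through a tag, to the root of $T_{\ell(u)}(u)$. This tree belongs to $F$ because $\ell(u)\ge\ell(v)-1\ge k-1\ge0$.

In both cases the index of the tree is at least $j-1$. The induction hypothesis therefore applies to these neighbors and to $p$, so (1) has the same arguments at $p$ and at $v$. This completes the induction. Now take $p=r$ and $j=L$. ∎

To *prune* a tree $T$, first prune every branch at its root. Then, as long as the root has $q+1$ isomorphic $R$-branches for some $R$, delete one of them. Write $\widehat T$ for the result, which is unique up to isomorphism. Write $\widehat F$ for the forest obtained by pruning each tree of $F$, and form $K(\widehat F)$ as in Definition B.3.

**Lemma B.5 (Prune).** *$K(F)\models\varphi(r)$ if and only if $K(\widehat F)\models\varphi(r)$.*

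*Proof.* It suffices to treat one deletion. Let $A_0,\dots,A_q$ be isomorphic $R$-branches at one node, and let $H$ and $H'$ be the KGs of the forest before and after deleting $A_0$. Then $H'$ is the substructure of $H$ induced on the complement of $A_0$.

A branch contains no named entity. The only triplets joining it to the rest of $H$ are its edge to the parent and those given by its tags. Hence exchanging $A_0$ with any $A_i$ along an isomorphism, and fixing everything else, is an automorphism of $H$.

We prove the following claim by induction on formulas $\psi$ built with $\neg$, $\wedge$ and $\exists$.

> If $\psi$ has quantifier rank at most $m$, and $\bar a$ is a tuple in $H'$ that misses at least $m$ of $A_1,\dots,A_q$, then $H\models\psi(\bar a)$ if and only if $H'\models\psi(\bar a)$.

The atomic and Boolean cases are immediate. Let $\psi=\exists y\,\psi'$, so that $m\ge1$. For $b$ in $H'$, the tuple $\bar ab$ misses at least $m-1$ of the branches. By induction, $b$ is a witness in $H$ exactly when it is a witness in $H'$.

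It remains to consider a witness $b\in A_0$ in $H$. Exchange $A_0$ with a branch $A_i$, $i\ge1$, that $\bar a$ misses. This fixes $\bar a$ and moves $b$ to a witness outside $A_0$, which is the case just treated.

The lemma is the claim with $\psi=\varphi$, $\bar a=r$ and $m=q$. ∎

We will use the following fact twice. If the truth values of finitely many formulas determine a property, then a Boolean combination of them defines it: take the disjunction of the patterns of truth values for which the property holds.

**Lemma B.6 (Describe).** *For each $k$, the trees $\widehat T_k(v)$, over all KGs and entities, form a finite set $\mathcal S_k$ up to isomorphism. For each $S\in\mathcal S_k$, some CML formula $\chi_{k,S}$ of modal depth at most $k$ and thresholds at most $q$ holds at $v$ exactly when $\widehat T_k(v)\cong S$.*

*Proof.* We use induction on $k$. The unary and constant predicates at $v$ determine the color of the root, which is all there is when $k=0$. For $k\ge1$, the formulas $\Diamond_R^{\ge1}P_c$ determine its tags.

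Every branch at the root is isomorphic to some $S'\in\mathcal S_{k-1}$ whose root has no constant predicate. For such $S'$, the number of $R$-branches isomorphic to $S'$ is

$$\min\big(q,\ |\{u\in\mathcal N_R(v): G\models\chi_{k-1,S'}(u)\}|\big).$$

The formulas $\Diamond_R^{\ge N}\chi_{k-1,S'}$ with $1\le N\le q$ determine this number. Thus finitely many formulas within the stated bounds determine $\widehat T_k(v)$, and both assertions follow. ∎

*Proof of Theorem B.1.* Lemma B.2 gives the backward direction. For the forward direction, the network learns $\varphi$, so Lemmas B.4 and B.5 give

$$
G\models\varphi(t)\iff K(F)\models\varphi(r)\iff K(\widehat F)\models\varphi(r). \tag{2}
$$

Write $\Diamond\alpha=\bigvee_{R}\Diamond_R^{\ge1}\alpha$, and let $\Diamond^d$ be its $d$-fold iterate. Consider the truth values at $t$ in $G$ of the finitely many formulas

$$
\chi_{L,S}\quad(S\in\mathcal S_L),\qquad\qquad
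\Diamond^d\big(P_c\wedge\chi_{L-d,S}\big)\quad(\mathsf c\in\mathcal C,\ 0\le d\le L,\ S\in\mathcal S_{L-d}). \tag{3}
$$

The first family determines the pruned tree of $t$. A formula of the second family holds exactly when there is a directed walk of length $d$ from $\mathsf c$ to $t$ and $\widehat T_{L-d}(\mathsf c)\cong S$. If none holds for $\mathsf c$, then $\ell(\mathsf c)<0$ and $\mathsf c$ contributes no tree. Otherwise, the least $d$ for which one holds is $\operatorname{dist}(\mathsf c,t)$, and the corresponding $S$ is the pruned tree of $\mathsf c$. The colors of the roots show when such a constant names $t$ or the same entity as another constant, so each tree is counted once.

Hence the formulas (3) determine $(\widehat F,r)$ up to isomorphism. By (2), they determine whether $G\models\varphi(t)$. So $\varphi$ is equivalent to a Boolean combination of them, which is a CML formula of modal depth at most $L$ and thresholds at most $q$. ∎

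### B.3 Proof of Theorem 3.2 and Corollary 4.1

*Proof.* Apply Theorem B.1 with $\mathcal C=\{\mathsf h\}$ and $\mathcal C=\{\mathsf c_1,\dots,\mathsf c_k\}$, respectively. The network of Lemma B.2 labels the named entities as required. ∎

## Appendix C: Limitations

As in Qiu et al. (2024), the theorem concerns first-order rules and networks with a fixed number of layers, and "learning" means representing a rule exactly. It says nothing about training. Corollary 4.1 concerns a fixed number of constants that may be placed anywhere, and does not analyze the degree-based choice of labels in EL-GNN. Finally, we do not reprove Otto's theorem, which assumes no bound on depth. The proof above shows that the expressivity of QL-GNN does not need it.
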